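\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=0.9in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}[subsection]{Theorem}
\newtheorem{prop}[subsection]{Proposition}
\theoremstyle{definition}
\newtheorem{defi}[subsection]{Definition}
\newtheorem{exam}[subsection]{Example}
\newtheorem{fact}[subsection]{Fact}
\newtheorem{remark}[subsection]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\ga}{\alpha}
\newcommand{\gb}{\beta}
\newcommand{\eps}{\varepsilon}
\newcommand{\ol}{\overline}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title[Convexity of the constrained quantization error]{Lines and circles are the only Euclidean constraints whose quantization errors are always convex}
\author{Claude}
\date{Autonomous unpublished manuscript}

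\begin{abstract}
For a probability distribution $P$ on the Euclidean space $\R^k$ and a closed constraint $S$, the $n$th constrained quantization error decreases with $n$. We ask when it is also convex in $n$, so that each new point gains no more than the previous one. For every order $r\in(0,\infty)$, we prove that the errors are convex for all $P$ with finite $r$th moment if and only if $S$ is contained in a line or a circle. No regularity of $S$ is assumed, and distributions with at most ten atoms detect every other constraint. Dually, for $r=2$, a distribution with finite second moment has convex errors under all constraints if and only if its support is contained in a line. Constraints with at most four points detect every other distribution. Finally, if $S$ is connected and is contained in no line or circle, then suitable finitely supported distributions have arbitrarily long runs of consecutive values of $n$, none of which is optimal at any price per point.
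\end{abstract}

\maketitle

\section{Introduction}

Quantization replaces a probability distribution by finitely many points and measures the resulting loss (see \cite{GL}). In the constrained version, introduced by Pandey and Roychowdhury \cite{PR}, the points must be taken from a prescribed set. Throughout, $\R^k$ carries the Euclidean norm $\|\cdot\|$, the order $r\in(0,\infty)$ is fixed, a \emph{distribution} is a Borel probability measure $P$ on $\R^k$ with $\int\|x\|^r\,dP(x)<\infty$, and a \emph{constraint} is a nonempty closed set $S\subseteq\R^k$. With $d(x,\ga)=\min_{a\in\ga}\|x-a\|$, put
\[
V(P;\ga)=\int d(x,\ga)^r\,dP(x),\qquad
V_n=V_n(P;S)=\inf\{V(P;\ga):\ga\subseteq S,\ 1\le\card(\ga)\le n\}.
\]
The number $V_n$ is the \emph{$n$th constrained quantization error}. We use the same notation for finite measures, since normalization multiplies all errors by one constant. The sequence $(V_n)$ is \emph{convex} if
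\begin{equation}\label{eq:convex}
V_n-V_{n+1}\le V_{n-1}-V_n
\end{equation}
for all $n\ge2$. A weaker inequality always holds. It is the usual greedy estimate for submodular functions \cite{NWF}.

\begin{prop}\label{prop:weak}
For all $P$, $S$ and $n\ge2$, we have $V_n-V_{n+1}\le n(V_{n-1}-V_n)$.
\end{prop}

\begin{proof}
Let $\ga,\gb\subseteq S$ be nonempty, with at most $n-1$ and $n+1$ elements. For every $x$,
\[
d(x,\ga)^r-d(x,\gb)^r\le\sum_{b\in\gb}\big(d(x,\ga)^r-d(x,\ga\cup\{b\})^r\big).
\]
Hence $V(P;\ga)-V(P;\gb)\le(n+1)(V(P;\ga)-V_n)$. Along minimizing sequences this gives $V_{n-1}-V_{n+1}\le(n+1)(V_{n-1}-V_n)$, which is the assertion.
\end{proof}

The factor $n$ cannot be lowered, even when all but two points of the constraint are collinear.

\begin{exam}\label{ex:sharp}
Let $S=(\mathbb Z\times\{0\})\cup\{u_+,u_-\}$, where $u_\pm=(0,\pm1)$, and let $n\ge2$. For $1\le j\le n-1$, put $a_j=(2j,0)$ and $b_j=(2j+1,0)$. Let $A=\{a_1,\dots,a_{n-1}\}$ and $B=\{b_1,\dots,b_{n-1},u_+,u_-\}$. Each of the pairs $\{a_j,b_j\}$, $\{a_j,u_+\}$, $\{a_j,u_-\}$ lies on the boundary of a closed disc containing no other point of $S$: take the disc with diameter $a_jb_j$, or a disc tangent to the horizontal axis at $a_j$. Put a unit mass at the center of each disc. For each $b\in B$, select one pair $\{a,b\}$ and move its mass slightly, to a point $x$ with $\|x-a\|^r-\|x-b\|^r=\eps$. Call the resulting measure $\mu$.

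Let $\eps>0$ be small. If $\ga\subseteq S$ meets every pair, then $V(\mu;\ga)=V(\mu;A)-\eps\card(\ga\cap B)$. Otherwise $V(\mu;\ga)>V(\mu;A)$. A set that meets every pair and omits some $a_j$ contains $u_+$, $u_-$ and at least $n-1$ further points. Therefore
\[
V_{n-1}=V(\mu;A),\qquad V_n=V(\mu;A)-\eps,\qquad V_{n+1}=V(\mu;A)-(n+1)\eps,
\]
and equality holds in Proposition~\ref{prop:weak} with both sides positive.
\end{exam}

\subsection{Motivation and Work Done}
In \cite{PR}, the sequence $(V_n)$ is shown to be decreasing, and errors are computed for constraints that lie on a line or on a circle. Much of that paper concerns the dependence of the errors on the geometry of the constraint. This suggests a question: for which constraints is $(V_n)$ convex, whatever the distribution?

The question matters when the number of points has to be chosen. If each point has a price $\lambda\ge0$, one minimizes $V_n+\lambda n$. Convexity says exactly that every $n$ is a minimizer at some price.

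The answer is that the constraints of the kind used in \cite{PR} are the only ones. For every order $r$, the errors are convex for all $P$ if and only if $S$ is contained in a line or a circle (Theorem~\ref{thm:S}). We also answer the question with the roles of $P$ and $S$ exchanged. For $r=2$, the errors are convex for all $S$ if and only if $P$ is supported on a line (Theorem~\ref{thm:P}). Lastly, for a connected constraint contained in no line or circle, arbitrarily many consecutive values of $n$ can fail to be minimizers at any price (Theorem~\ref{thm:long}).

\subsection{Relation to polygonal approximation, clustering, and facility location literature}
The sufficiency halves of these characterizations rest on known ideas. Dowker \cite{D} proved that the least areas of $n$-gons circumscribed about a plane convex body form a convex sequence, and Basit and L\'angi \cite{BL} give a functional form of his argument on the circle. Convexity of the optimal clustering cost on the real line follows from the Monge property and underlies fast exact algorithms; see Aggarwal, Schieber and Tokuyama \cite{AST} and Gr{\o}nlund et al.\ \cite{G}. Chen and Xu \cite{CX} apply such algorithms to piecewise linear unimodal costs on a line. Section~\ref{sec:pos} adapts these exchange arguments.

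It is also known that the number of open facilities in a discrete location problem can jump as their price varies, with star-shaped metrics as the standard examples; see \cite{JV,ARS} for this Lagrangian approach. Proposition~\ref{prop:cert} uses the linear programming duality of that theory. It also prescribes some of the points, as in conditional quantization \cite{PR2}. Attainment, strict decrease and decay rates of constrained errors have been studied by Qian \cite{Q}.

The contribution of this paper is the two converses and Theorem~\ref{thm:long}, for which we know of no earlier version. In an isolated counterexample, such as Example~\ref{ex:sharp}, both $P$ and $S$ may be designed. In the converses, one of them is arbitrary. In particular, it is not enough to find a bad finite subset of $S$, because the remaining points of $S$ also compete.

\subsection{Delineation}
Section~\ref{sec:pre} contains a criterion for the failure of convexity and some elementary geometry. Section~\ref{sec:pos} proves the sufficient conditions. Sections~\ref{sec:S} and~\ref{sec:P} prove the converses for constraints and for distributions. Section~\ref{sec:long} deals with long runs of skipped values of $n$, and Section~\ref{sec:future} lists questions that remain open.

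\section{Preliminaries}\label{sec:pre}

We write $B(x,\rho)$ for an open ball, $\ol B(x,\rho)$ for the closed ball, and $S'$ for the set of accumulation points of $S$. A \emph{circle} is an ordinary circle in a two-dimensional affine plane. Put $t_+=\max\{t,0\}$ and $t_-=(-t)_+$. For $B=B(x,\rho)$, define
\[
g_B(y)=\big(\rho^r-\|y-x\|^r\big)_+ .
\]
This function is positive exactly on $B$, and it depends continuously on $(x,\rho)$ in the uniform norm.

\begin{defi}
Let $n_2\ge n_1+2$. The sequence $(V_n)$ \emph{jumps from $n_1$ to $n_2$} if, for all $n_1<n<n_2$, the point $(n,V_n)$ lies strictly above the segment joining $(n_1,V_{n_1})$ and $(n_2,V_{n_2})$.
\end{defi}

In this case no $n$ strictly between $n_1$ and $n_2$ minimizes $V_n+\lambda n$ for any $\lambda$. A jump from $n-1$ to $n+1$ is the same as a failure of \eqref{eq:convex}.

\begin{prop}\label{prop:cert}
Let $B_i=B(x_i,\rho_i)$ be finitely many open balls with weights $w_i>0$. Let $Q\subseteq S$ be a set of $q\ge0$ points, none of which lies in any $B_i$. Put
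\[
G=\sum_i w_ig_{B_i},\qquad \lambda=\max_S G,\qquad T=\{y\in S:G(y)=\lambda\},
\]
and assume that $\lambda>0$. Call a nonempty finite set $\gb\subseteq T$ \emph{exact} if, for every $i$, the open ball $B_i$ contains at most one point of $\gb$ and the closed ball $\ol B_i$ meets $\gb\cup Q$. Suppose that the cardinalities of the exact sets are precisely $1$ and $m$, where $m\ge3$. Then there is a distribution $P$, supported on $Q$ and the points $x_i$, for which $(V_n(P;S))$ jumps from $q+1$ to $q+m$.
\end{prop}

\begin{proof}
Let $\mu=\sum_iw_i\delta_{x_i}$ and $M=\sum_iw_i\rho_i^r$. For $j\ge1$, put
\[
W_j=\min\{V(\mu;Q\cup\gb):\gb\subseteq S,\ 1\le\card(\gb)\le j\}.
\]
The minimum exists, because a point outside a sufficiently large ball can be replaced by a fixed point of $S$ that is nearer to every $x_i$. For each nonempty finite $\gb\subseteq S$ and each $i$,
\[
d(x_i,Q\cup\gb)^r\ge\rho_i^r-\sum_{y\in\gb}g_{B_i}(y).
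\]
Equality holds if and only if $B_i$ contains at most one point of $\gb$ and $\ol B_i$ meets $\gb\cup Q$. Summing with the weights gives $V(\mu;Q\cup\gb)\ge M-\lambda\card(\gb)$, with equality if and only if $\gb$ is exact. Thus $W_j=M-\lambda j$ for $j\in\{1,m\}$, and $W_j>M-\lambda j$ for $1<j<m$. If $q=0$, we are done.

Otherwise, let $\mu_t=\mu+t\sum_{z\in Q}\delta_z$. Clearly $V_{q+j}(\mu_t;S)\le W_j$. If $\card(\ga)\le q+j$ and $V(\mu_t;\ga)\le W_j$, then $\ga$ has a point within distance $(W_j/t)^{1/r}$ of each $z\in Q$. For large $t$ these $q$ points are distinct, and moving them onto $Q$ changes $V(\mu;\ga)$ by $o(1)$, uniformly in $\ga$. Hence $V_{q+j}(\mu_t;S)\to W_j$ as $t\to\infty$. For large $t$, the normalization of $\mu_t$ has the required jump.
\end{proof}

\begin{defi}
Distinct points $a,q_1,\dots,q_m$ form a \emph{star} with \emph{center} $a$ and \emph{leaves} $q_i$ if, for each $i$, some closed ball has $a$ and $q_i$ on its boundary and contains no $q_j$ with $j\ne i$. Two distinct points $a,b\in S$ form an \emph{edge} of $S$ if, for every $\eta>0$, some closed ball contains $a$ and $b$ and contains no point of $S$ outside $B(a,\eta)\cup B(b,\eta)$.
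\end{defi}

By a \emph{power function} we mean $\|y\|^2$ plus an affine function of $y$. If a power function $f$ has two distinct zeros, then $\{f\le0\}$ is a closed ball with boundary $\{f=0\}$. So the condition for a star asks, for each $i$, for a power function that vanishes at $a$ and $q_i$ and is positive at the other leaves.

\begin{prop}\label{prop:four}
Four points that do not lie on a common line or circle can be labeled so that they form a star with three leaves.
\end{prop}

\begin{proof}
If the points $y_1,\dots,y_4$ are affinely independent, a power function can take any values on them, and every labeling works. Otherwise they span a plane and have an affine dependence $\sum\theta_iy_i=0$, $\sum\theta_i=0$, unique up to a factor. The number $\kappa=\sum\theta_i\|y_i\|^2$ is nonzero, since otherwise a power function would vanish at all four points and they would lie on a circle. Choose the sign of $\theta$ so that $\kappa>0$.

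At least two of the $\theta_i$ are positive. Indeed, if only one were, that point would be a convex combination of the others, and convexity of $\|y\|^2$ would give $\kappa\le0$. Take as center a point with $\theta_i<0$. After removing the center and any one leaf, a point with a positive coefficient remains. We can therefore assign the value $0$ to the two removed points and positive values to the other two in such a way that $\sum\theta_if_i=\kappa$. This equation is exactly the condition for $(f_i)$ to be the values of a power function.
\end{proof}

\begin{fact}\label{fact:see}
Let $\Gamma$ be a line or a circle, $q\in\Gamma$ and $a\notin\Gamma$. Say that $a$ \emph{sees} $q$ if some closed ball has $a$ and $q$ on its boundary and meets $\Gamma$ only in $q$. This holds when $\Gamma$ is a line. When $\Gamma$ is a circle, it holds in each of the following cases:
\begin{enumerate}
\item $a$ lies in the open disc bounded by $\Gamma$;
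\item $a$ lies in the plane of $\Gamma$, strictly beyond the tangent line at $q$;
\item $a$ lies outside the plane of $\Gamma$.
\end{enumerate}
For a line and in cases (1) and (2), take the circle through $a$ tangent to $\Gamma$ at $q$, and the ball with the same center and radius. In case (3), take a circle in the plane of $\Gamma$ externally tangent to $\Gamma$ at $q$, and a ball whose boundary contains this circle and $a$. If $a$ sees $m$ points of $\Gamma$, they are the leaves of a star with center $a$.
\end{fact}

\section{Constrained quantization when the constraint lies on a line or a circle, or the support lies on a line}\label{sec:pos}

\begin{prop}\label{prop:circle}
If $S$ is contained in a line or a circle, then $(V_n(P;S))$ is convex for every distribution $P$.
\end{prop}

\begin{proof}
Let $\ga$ and $\gb$ be lists of $n-1$ and $n+1$ points of $S$, with repetitions allowed. Arrange all $2n$ entries in their linear or cyclic order, and assign them alternately to lists $\gamma_1$ and $\gamma_2$ of length $n$. A closed ball meets a line or a circle in a connected set, so the entries it contains are consecutive. Hence a ball that meets both $\ga$ and $\gb$ meets both $\gamma_1$ and $\gamma_2$. Also, a ball that meets one of $\ga,\gb$ meets one of $\gamma_1,\gamma_2$. Since
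\[
d(x,\ga)^r=\int_0^\infty\mathbf 1\{\ol B(x,t)\cap\ga=\emptyset\}\,rt^{r-1}\,dt,
\]
it follows that $2V_n\le V(P;\gamma_1)+V(P;\gamma_2)\le V(P;\ga)+V(P;\gb)$. Take the infimum over $\ga$ and $\gb$.
\end{proof}

\begin{prop}\label{prop:line}
If $P$ is supported on a line, then $(V_n(P;S))$ is convex for every constraint $S$.
\end{prop}

\begin{proof}
Identify the line with $\R$, and let $\ga,\gb$ be as in the previous proof. The difference of the squared distances to two given points is an affine function. So there are breakpoints
\[
-\infty=s_0\le\dots\le s_{n-1}=\infty,\qquad -\infty=t_0\le\dots\le t_{n+1}=\infty
\]
such that one point of $\ga$ is nearest throughout each $(s_{i-1},s_i]\cap\R$, and one point of $\gb$ is nearest throughout each $(t_{i-1},t_i]\cap\R$. Let $j\in\{1,\dots,n-1\}$ be least with $t_{j+1}\le s_j$. Then $s_{j-1}\le t_j$. Write
\[
I_-=(s_{j-1},t_j],\qquad J=(t_j,t_{j+1}],\qquad I_+=(t_{j+1},s_j],
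\]
and let $a\in\ga$ and $b\in\gb$ be the points assigned to $I_-\cup J\cup I_+$ and to $J$.

The lists $s_0,\dots,s_{j-1},t_{j+1},\dots,t_{n+1}$ and $t_0,\dots,t_j,s_j,\dots,s_{n-1}$ define two partitions into $n$ intervals. Their only new intervals are $I_-\cup J$ and $J\cup I_+$. The other intervals keep their points. If $a$ is at least as near as $b$ throughout $J$, assign $a$ to both new intervals. Otherwise $b$ is nearer than $a$ throughout $I_-$ or throughout $I_+$. Assign $b$ to the corresponding new interval and $a$ to the other. In both cases the total cost of the two partitions is at most $V(P;\ga)+V(P;\gb)$, and it is at least $2V_n$.
\end{proof}

\begin{remark}
Convexity gives a quick check on explicit formulas. Let $r=2$, let $P$ be uniform on $[0,2]\times\{0\}$, and let $S$ be the segment from $(0,0)$ to $(2,2\sqrt3)$. The expression in \cite[Corollary~3.3]{PR} gives $V_2=\frac{49}{48}$, $V_3=\frac{109}{108}$ and $V_4=\frac{157}{192}$. These values violate \eqref{eq:convex}, so the expression needs a correction. The squared distance from $(x,0)$ to $\frac s2(1,\sqrt3)$ is $\frac34x^2+(\frac x2-s)^2$, which yields $V_n=1+\frac1{12n^2}$. In particular, the constrained quantization dimension in that example is one.
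\end{remark}

\section{Constrained quantization when the constraint lies neither on a line nor on a circle}\label{sec:S}

We give two constructions of jumps, and then show that one of them applies to every such constraint. The first uses accumulation points. Near each leaf of a star it prescribes one point and offers a second. The weights are tuned so that either all of the second points are used, or one point near the center replaces them.

\begin{prop}\label{prop:star}
Suppose that there is a star with center $a\in S$ and leaves $q_1,\dots,q_m\in S'$, where $m\ge3$. Then there is a distribution $P$, supported on at most $3m+1$ points, for which $(V_n(P;S))$ jumps from $m+1$ to $2m$.
\end{prop}

\begin{proof}
For each $i$, choose points $s_i^\nu\in S\setminus\{q_i\}$ tending to $q_i$ as $\nu\to\infty$, such that the directions of $s_i^\nu-q_i$ converge to a unit vector $u_i$. By moving the center of the $i$th ball of the star slightly, we obtain a point $x_i$ with
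\[
\|x_i-a\|<\|x_i-q_i\|<\|x_i-q_j\|\quad(j\ne i),\qquad \ip{x_i-q_i}{u_i}\ne0.
\]
Next, choose $x_0$ such that the distances $\|x_0-q_i\|$ are distinct, and so close to $a$ that
\begin{equation}\label{eq:x0}
\ol B(x_0,\|x_0-a\|)\subseteq\bigcap_{i=1}^mB(x_i,\|x_i-q_i\|).
\end{equation}
No leaf belongs to the right side, so the ball $B^*=B(x_0,\min_i\|x_0-q_i\|)$ contains $a$.

The points $x_0,\dots,x_m$ are now fixed. The objects below depend on $\nu$, which is taken large. Of the two points $q_i$ and $s_i^\nu$, let $p_i$ be the one nearer to $x_i$ and let $z_i$ be the other. Put $\delta_i=\|p_i-z_i\|$. Since $\ip{x_i-q_i}{u_i}\ne0$, there is a constant $c\in(0,1)$, independent of $\nu$, with $\|x_i-z_i\|-\|x_i-p_i\|\ge2c\delta_i$. Define $Q=\{z_1,\dots,z_m\}$ and
\[
B_0=B(x_0,d(x_0,Q)),\qquad B_i=B(x_i,\|x_i-p_i\|+c\delta_i),\qquad C_i=B(p_i,\delta_i)\quad(1\le i\le m).
\]
The ball $C_i$ shrinks to $q_i$. Hence, for large $\nu$:
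\begin{enumerate}
\item[(a)] the balls $\ol C_i$ are pairwise disjoint, at most one of them meets $B_0$, and $\ol C_i\cap\ol B_j=\emptyset$ for distinct $i,j\ge1$;
\item[(b)] $Q$ misses all the open balls and also $\ol B_1,\dots,\ol B_m$, but it meets $\ol B_0$ and every $\ol C_i$.
\end{enumerate}

Let $G_0=g_{B_0}+\nu^{-1}\sum_{i=1}^mg_{B_i}$. Let $\lambda$ be its maximum on $S$, and $T_0$ the set of points of $S$ where it is attained. As $\nu\to\infty$, the function $G_0$ converges uniformly to $g_{B^*}$. The limit vanishes at the leaves. Its maximum on $S$ is positive and is attained only in $\ol B(x_0,\|x_0-a\|)$. Therefore $\lambda$ has a positive limit, and the maximum $\sigma$ of $G_0$ on $\bigcup_i\ol C_i$ tends to zero. Using \eqref{eq:x0}, we can fix $\nu$ so large that
\[
T_0\subseteq B_1\cap\dots\cap B_m\qquad\text{and}\qquad\sigma<c^r\lambda .
\]
In particular, $T_0$ misses every $\ol C_i$.

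By the intermediate value theorem, there is $w_i>0$ for which the maximum of $G_0+w_ig_{C_i}$ on $S\cap\ol C_i$ equals $\lambda$. Let $T_i$ be the set where this maximum is attained. Evaluation at $p_i$ gives $w_i\delta_i^r\le\lambda$. Thus every $y\in T_i$ satisfies
\[
\lambda\le\sigma+\lambda\Big(1-\frac{\|y-p_i\|^r}{\delta_i^r}\Big),
\]
and so $\|y-p_i\|<c\delta_i$. It follows that $T_i\subseteq B_i\cap C_i$.

Apply Proposition~\ref{prop:cert} to $Q$ and $G=G_0+\sum_iw_ig_{C_i}$. The maximum of $G$ on $S$ is $\lambda$, and $T=T_0\cup T_1\cup\dots\cup T_m$. For $i\ge1$ we have $T\cap\ol B_i=T\cap B_i=T_0\cup T_i$. By (b), an exact set contains exactly one point of each $T_0\cup T_i$. So it consists either of one point of $T_0$, or of one point from each of $T_1,\dots,T_m$. By (a) and (b), all such sets are exact. There are $2m+1$ balls and $\card(Q)=m$, which gives the assertion.
\end{proof}

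The second construction needs no accumulation points.

\begin{prop}\label{prop:edge}
Suppose that an edge $\{a,b\}$ of $S$ lies in a hyperplane that has points of $S$ strictly on both sides. Then there is a distribution $P$, supported on at most three points, for which $(V_n(P;S))$ jumps from $1$ to $3$.
\end{prop}

\begin{proof}
Let $v$ be a unit normal of the hyperplane. Put $x_1=a+tv$ and $x_2=a-tv$, with $t$ so large that both open balls $B(x_i,t)$ meet $S$. Their closures have only $a$ in common, and neither contains $b$. Let $T_i\subseteq B(x_i,t)$ be the compact set of points of $S$ nearest to $x_i$. For $\eps>0$, put $B_i=B(x_i,t+\eps)$, and choose $w_i$ so that $\max_Sw_ig_{B_i}=1$. Let $G_0=w_1g_{B_1}+w_2g_{B_2}$.

As $\eps\to0$, the weights stay bounded and $\ol B_1\cap\ol B_2$ shrinks to $\{a\}$. We can therefore fix $\eps$ so that
\[
G_0<1\ \text{on }\ol B_1\cap\ol B_2,\qquad T_1\cap\ol B_2=T_2\cap\ol B_1=\emptyset,\qquad b\notin\ol B_1\cup\ol B_2 .
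\]
Then $G_0\le1$ on $S$, with equality exactly on $T_1\cup T_2$. Choose $\eta>0$ so that $U_a=S\cap\ol B(a,\eta)$ lies in $B_1\cap B_2$ and $U_b=S\cap\ol B(b,\eta)$ misses $\ol B_1\cup\ol B_2$. Slightly enlarging a ball from the definition of an edge gives an open ball $C$ that contains $a$ and $b$ and satisfies $S\cap\ol C\subseteq U_a\cup U_b$.

For an open ball $B\subseteq C$, define
\[
R_a(B)=\max_{U_a}\frac{g_B}{1-G_0},\qquad R_b(B)=\max_{U_b}\frac{g_B}{1-G_0}.
\]
These quantities depend continuously on $B$. By contracting $C$ toward $a$ and toward $b$, we get a continuous path of balls in $C$, each containing $a$ or $b$, that starts at a ball missing $U_b$, passes through $C$, and ends at a ball missing $U_a$. Along the path $R_a+R_b>0$, and $R_a-R_b$ changes sign. Hence some ball $B_3$ on the path has $R_a(B_3)=R_b(B_3)=R>0$.

Put $G=G_0+R^{-1}g_{B_3}$. Its maximum on $S$ is $1$, and it is attained on $T_1\cup T_2\cup T_a\cup T_b$, where $T_a\subseteq U_a\cap B_3$ and $T_b\subseteq U_b\cap B_3$ are nonempty. The points of $T_a$ lie in all three open balls. The points of $T_1$, $T_2$ and $T_b$ lie in $B_1$, $B_2$ and $B_3$, respectively, and outside the closures of the other two balls. With $Q=\emptyset$, the exact sets therefore have one or three elements, and both sizes occur. Proposition~\ref{prop:cert} applies.
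\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:S}
Let $r\in(0,\infty)$, and let $S$ be a nonempty closed subset of the Euclidean space $\R^k$. The following are equivalent.
\begin{enumerate}
\item[(i)] $S$ is contained in a line or a circle.
\item[(ii)] $(V_n(P;S))$ is convex for every $P$ with finite $r$th moment.
\item[(iii)] $V_1+V_3\ge2V_2$ and $V_4+V_6\ge2V_5$ for every $P$ supported on at most ten points.
\end{enumerate}
\end{theorem}

\begin{proof}
Proposition~\ref{prop:circle} shows that (i) implies (ii), and (ii) clearly implies (iii). Assume (iii), and assume that $S$ is not contained in a line. We have two restrictions on $S$:
\begin{enumerate}
\item[(A)] no star has its center in $S$ and three leaves in $S'$;
\item[(B)] if $\{a,b\}$ is an edge, then $S$ lies in a closed two-dimensional half-plane bounded by the line $ab$.
\end{enumerate}
Statement (A) is Proposition~\ref{prop:star} with $m=3$. For (B), project $S-a$ orthogonally onto $(b-a)^\perp$. If two nonzero projections were not positive multiples of each other, a linear functional would be positive at one and negative at the other. Proposition~\ref{prop:edge} would then contradict (iii).

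If $S$ has no isolated point, then by (A) and Proposition~\ref{prop:four}, the circle through three noncollinear points of $S$ contains every other point of $S$. We may therefore assume, after a translation, that $0$ is an isolated point of $S$.

\emph{Step 1: $S$ lies in a plane, and some open disc in this plane misses $S$ and has at least three points of $S$ on its boundary.}
Write $y^*=y/\|y\|^2$. The set $E=\{0\}\cup\{y^*:y\in S\setminus\{0\}\}$ is compact. Let $K=\conv E$. For $x,y\neq0$,
\begin{equation}\label{eq:inv}
\|y-x\|^2-\|x\|^2=\|y\|^2\big(1-2\ip{x}{y^*}\big).
\end{equation}
A nonzero exposed point of $K$ has the form $b^*$ with $b\in S$. Since $0\in K$, we can choose $x$ so that $2\ip x\cdot\le1$ on $K$, with equality only at $b^*$. By \eqref{eq:inv}, $S\cap\ol B(x,\|x\|)=\{0,b\}$. Thus $\{0,b\}$ is an edge.

Straszewicz's theorem says that a compact convex set is the closed convex hull of its exposed points (see \cite[\S18]{R}). So $K$ has a nonzero exposed point, and (B) shows that $S$ lies in a plane. We work in this plane from now on, identifying a disc with the ball of the same center and radius.

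The set $K$ is two-dimensional, because $S$ is not collinear. For each nonzero exposed point $b^*$, statement (B) shows that the line through $0$ and $b^*$ supports $K$. Hence the segment $[0,b^*]$ lies in the boundary of $K$. The boundary of a plane convex body leaves $0$ in at most two directions, and each of these rays contains at most one nonzero extreme point. Thus $K$ has at most two nonzero exposed points, and it is a triangle with vertices $0,b_1^*,b_2^*$. Write the line through $b_1^*$ and $b_2^*$ as $\{2\ip o\cdot=1\}$. By \eqref{eq:inv}, the disc $D=B(o,\|o\|)$ misses $S$, and its boundary circle $\Gamma$ contains $0,b_1,b_2$.

\emph{Step 2: $\Gamma\cap\conv S\subseteq S$.}
Consider a component of $\Gamma\setminus S$. It is an open arc with distinct endpoints $b,c\in S$. Let $\ell$ be an affine function that vanishes at $b$ and $c$ and is positive on this arc, and let $f(y)=\|y-o\|^2-\|o\|^2$. For $t>0$, the set $D_t=\{f\le t\ell\}$ is a closed disc containing $b$ and $c$. Since $f\ge0$ on $S$, we have $\ell\ge0$ on $S\cap D_t$. Hence, as $t\downarrow0$, the compact sets $S\cap D_t$ decrease to
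\[
\{y\in S:f(y)=0,\ \ell(y)\ge0\}=\{b,c\}.
\]
So $\{b,c\}$ is an edge. A third point of $S\cap\Gamma$ has $\ell<0$, and (B) gives $\ell\le0$ on $S$. Thus $\conv S$ misses the arc.

\emph{Step 3: $S\subseteq\Gamma$.}
Suppose that $a\in S\setminus\Gamma$. Then $a\notin\ol D$. The segments from $a$ to the interior points of the triangle $\conv\{0,b_1,b_2\}$ lie in $\conv S$. The points where they enter $D$ fill a nondegenerate arc of $\Gamma$. By Step~2 this arc lies in $S$, and hence in $S'$. The point $a$ lies strictly beyond the tangent line at each point of the arc. By Fact~\ref{fact:see}, any three of these points are the leaves of a star with center $a$. This contradicts (A).
\end{proof}

\section{Constrained quantization when the support does not lie on a line}\label{sec:P}

In this section $r=2$, the distribution is given, and the constraint is to be constructed. We regard functions on $\R^k$ as random variables under $P$, write $X$ for the identity map, and write $E[U;A]=\int_AU\,dP$. The first proposition reduces the construction to a choice of affine functions.

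\begin{prop}\label{prop:real}
Let $k=2$, $\ell_0=0$, and $\ell_i(x)=\ip{v_i}x-c_i$ with $c_i>0$ for $i=1,2,3$. Suppose that the vectors $v_i$ are nonzero, span $\R^2$, and have $0$ in their convex hull. Suppose also that
\[
E\max\{\ell_1,\ell_2,\ell_3\}>2\qquad\text{and}\qquad E\max\{\ell_i,\ell_j\}<1\quad(0\le i<j\le3).
\]
Then $V_1+V_3<2V_2$ for a constraint with at most four points.
\end{prop}

\begin{proof}
Choose $\theta_i\ge0$, not all zero, with $\sum\theta_iv_i=0$, and put $\tau=2\sum\theta_ic_i/\sum\theta_i\|v_i\|^2>0$. The range of $a\mapsto(\ip{v_i}a)_{i=1}^3$ is $\theta^\perp$. So there is $a_0\in\R^2$ with $\ip{v_i}{a_0}=c_i-\tau\|v_i\|^2/2$ for $i=1,2,3$. The points $a_i=a_0+\tau v_i$ satisfy
\[
\|x-a_i\|^2=\|x-a_0\|^2-2\tau\ell_i(x).
\]
For $S=\{a_0,a_1,a_2,a_3\}$ and $M=E\|X-a_0\|^2$, we obtain $V_1\le M$, $V_2>M-2\tau$ and $V_3<M-4\tau$.
\end{proof}

Two of the affine functions will be positive on separated parts of the distribution, and the third will be a small perturbation of zero.

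\begin{prop}\label{prop:caps}
Let $P$ be a distribution on $\R^2$ with mean zero that is not supported on a line. There are constants $c,C,h>0$ and an affine function $L_2$ with the following property. For every sufficiently small $\eps>0$, there are an affine function $L_1$ and a linear function $W$ such that:
\begin{enumerate}
\item[(a)] $E(L_1)_+=E(L_2)_+=1$, and $\min\{L_1,L_2\}\le-h$ almost surely;
\item[(b)] $E\min\{(L_1)_-,(L_2)_-\}\ge1+h$;
\item[(c)] $|W(x)|\le C\|x\|$, \ $E(L_1-\eps W)_+\ge1+c\eps^2$, \ and $E[W;L_2>0]\le0$;
\item[(d)] the gradients of $L_1,L_2,W$ are nonzero, span $\R^2$, and have $0$ in their convex hull.
\end{enumerate}
\end{prop}

\begin{proof}
Let $K$ be the closed convex hull of the support of $P$. Then $0$ is an interior point of $K$. We distinguish two cases according to the recession cone of $K$, that is, the set of vectors $z$ with $K+z\subseteq K$. The facts about recession cones and support functions used below can be found in \cite[\S\S8, 23, 25]{R}.

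\emph{Case 1: the recession cone is contained in a ray $\{tz:t\ge0\}$, where $z\neq0$.}
For $e$ in the open half-plane $\Omega=\{e:\ip ez<0\}$, the caps $\{x\in K:\ip ex\ge t\}$ have no recession direction and are compact. So the support function $H(e)=\max_{x\in K}\ip ex$ is finite, positive and convex on $\Omega$. It is locally Lipschitz and differentiable almost everywhere there. At a point of differentiability, $\nabla H(e)$ is the only maximizer.

If $H$ were locally linear on $\Omega$, it would equal one function $\ip\cdot y$ on all of $\Omega$. Then $K$ would lie in the ray $\{y+tz:t\ge0\}$, which is impossible. Hence, arbitrarily near some $e_0\in\Omega$, there are points of differentiability $e_1,e_2$ whose gradients $y_1,y_2$ are distinct. The vectors $e_1,e_2$ are linearly independent, because $\nabla H$ is constant on rays. If they are close enough to $e_0$, both $\ip{e_1}{y_1}$ and $\ip{e_1}{y_2}$ are close to $H(e_0)$, and hence positive. Fix such a pair.

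The caps $\{x\in K:\ip{e_i}x\ge t\}$ shrink to $y_i$ as $t\uparrow H(e_i)$. Fix levels $t_i^0<H(e_i)$ at which the two caps are disjoint and $\ip{e_1}\cdot$ is positive on both. For $t_i^0<t_i<H(e_i)$, put
\[
L_i(x)=\frac{\ip{e_i}x-t_i}{E(\ip{e_i}X-t_i)_+},\qquad W(x)=-\ip{e_1}x .
\]
As $t_i\uparrow H(e_i)$, both $L_1$ and $L_2$ tend to $-\infty$ on $K\setminus\{y_1,y_2\}$, a set of positive probability. By Fatou's lemma, we can fix $t_1,t_2$ so that the expectation in (b) exceeds $1$. Every $x\in K$ satisfies $\ip{e_i}x<t_i^0$ for some $i$. Thus (a) and (b) hold with a small $h$. Since $E[W;L_i>0]<0$ for both $i$, and
\[
E(L_1-\eps W)_+\ge1-\eps E[W;L_1>0],
\]
property (c) holds for small $\eps$. The three gradients are positive multiples of $e_1,e_2,-e_1$, which gives (d).

\emph{Case 2: the recession cone contains two distinct unit vectors.}
There is then a nonempty open set of unit vectors $e$ for which $Y=\ip eX$ is essentially unbounded both above and below. Avoiding countably many of them, choose $e$ with $P(Y=0,\ X\ne0)=0$. Note that
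\[
E[X;Y>0]=-E[X;Y<0]\ne0 .
\]
If the restrictions of $P$ to $\{Y>0\}$ and to $\{Y<0\}$ were each carried by a line through $0$, the two lines would therefore coincide, and $P$ would be supported on a line. So, after replacing $e$ by $-e$ if necessary, there is $N>1$ such that the restriction of $P$ to $A=\{Y\ge1/N,\ \|X\|\le N\}$ is not carried by any line through $0$.

Let $t_0=1/(2N)$ and $J=[t_0,N+1]$. For $t\in J$ and $s<0$, put
\[
L_1=\frac{Y-t}{E(Y-t)_+},\qquad L_2=\frac{s-Y}{E(s-Y)_+}.
\]
The function $(L_1)_-$ increases with $t$, and at $t=t_0$ its expectation is $1+t_0/E(Y-t_0)_+>1$. The function $(L_2)_-$ increases to $\infty$ as $s\downarrow-\infty$. By monotone convergence, we can fix $s$ and $h$ so that (b) holds for all $t\in J$. Moreover, $L_1\le-t_0/E(Y-t_0)_+$ on $\{Y\le0\}$, and $L_2\le s/E(s-Y)_+$ on $\{Y\ge0\}$. After decreasing $h$, property (a) also holds for all $t\in J$.

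Let $u$ be a unit vector orthogonal to $E[X;Y<s]$, and put $U=\ip uX$. Then $u$ is not parallel to $e$, and we have $E[U;L_2>0]=0$ and $E[U^2;A]>0$. We use the identity
\[
(y+w)_++(y-w)_+-2y_+=(|w|-|y|)_+ .
\]
For $\eps\le1/(2N^2)$, the interval $[Y-\eps|U|,Y+\eps|U|]$ lies in $J$ on the event $A$. Hence
\[
\int_J\Big(E(Y-t+\eps U)_++E(Y-t-\eps U)_+-2E(Y-t)_+\Big)\,dt\ge\eps^2E[U^2;A].
\]
So there are $t\in J$ and $\sigma\in\{1,-1\}$, depending on $\eps$, with
\[
E(Y-t-\sigma\eps U)_+\ge E(Y-t)_++\frac{\eps^2E[U^2;A]}{2|J|}.
\]
Use this $t$ in $L_1$, and put $W=\sigma U/E(Y-t)_+$. The denominator is bounded above and away from zero for $t\in J$, so (c) holds with constants independent of $\eps$. The gradients are positive multiples of $e,-e,\sigma u$, which gives (d).
\end{proof}

\begin{theorem}\label{thm:P}
Let $r=2$, and let $P$ be a Borel probability measure with finite second moment on the Euclidean space $\R^k$. The following are equivalent.
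\begin{enumerate}
\item[(i)] $P$ is supported on a line.
\item[(ii)] $(V_n(P;S))$ is convex for every constraint $S$.
\item[(iii)] $V_1+V_3\ge2V_2$ for every constraint with at most four points.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:line}, it is enough to show that (iii) fails when (i) fails. Translate $P$ to have mean zero. Its covariance matrix has rank at least two, so its orthogonal projection onto some plane through $0$ is not supported on a line. For constraints in this plane, projecting $P$ changes all the errors by the same additive constant. Thus we may assume that $k=2$.

Take the functions of Proposition~\ref{prop:caps}, with $\eps$ small. Put $p=P(L_2>0)$, which is positive and independent of $\eps$, and define
\[
\kappa=c\eps^2,\qquad \ell_3=\eps W-\kappa,\qquad G_i(\lambda)=E(\lambda L_i-\ell_3)_+\quad(i=1,2).
\]
By (c), we have $G_1(1)\ge1+\kappa$ and $G_2(1)\ge E[L_2-\ell_3;L_2>0]\ge1+p\kappa$. For $\lambda_0=1/(1+h)$ and small $\eps$, we have $G_i(\lambda_0)\le\lambda_0+E|\ell_3|<1$. By continuity, there are $\lambda_1,\lambda_2\in(\lambda_0,1)$ with
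\[
G_1(\lambda_1)=1+\kappa-\frac{p\kappa}4,\qquad G_2(\lambda_2)=1+\frac{p\kappa}2 .
\]
Let $\ell_0=0$, $\ell_1=\lambda_1L_1$ and $\ell_2=\lambda_2L_2$. We check the hypotheses of Proposition~\ref{prop:real}.

The condition on the gradients follows from (d). By (a) and (b), $L_i(0)=EL_i\le-h$. Also $\ell_3(0)=-\kappa$, so all three constant terms are negative. For $i=1,2$,
\[
E\max\{\ell_0,\ell_i\}=\lambda_i<1,\qquad E\max\{\ell_3,\ell_i\}=G_i(\lambda_i)-\kappa<1 .
\]
Further, $E\max\{\ell_0,\ell_3\}\le E|\ell_3|<1$, and by (a) and (b),
\[
E\max\{\ell_1,\ell_2\}=\lambda_1+\lambda_2-E\min\{(\ell_1)_-,(\ell_2)_-\}<2-\lambda_0(1+h)=1 .
\]
Finally, with $\omega=E(\min\{\ell_1,\ell_2\}-\ell_3)_+$,
\[
E\max\{\ell_1,\ell_2,\ell_3\}=-\kappa+G_1(\lambda_1)+G_2(\lambda_2)-\omega=2+\frac{pc\eps^2}4-\omega .
\]
Put $Z=1+C\|X\|$. For small $\eps$ we have $|\ell_3|\le\eps Z$, while $\min\{\ell_1,\ell_2\}\le-\lambda_0h$ almost surely. Since $EZ^2<\infty$,
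\[
\omega\le E(\eps Z-\lambda_0h)_+\le\frac{\eps^2}{\lambda_0h}\,E[Z^2;\ \eps Z>\lambda_0h]=o(\eps^2).
\]
Hence $E\max\{\ell_1,\ell_2,\ell_3\}>2$ for small $\eps$, and Proposition~\ref{prop:real} shows that (iii) fails.
\end{proof}

\section{Long jumps of the constrained quantization errors}\label{sec:long}

Theorem~\ref{thm:S} produces one skipped value of $n$. For a large class of constraints, the number of consecutive skipped values is unbounded.

\begin{theorem}\label{thm:long}
Let $r\in(0,\infty)$, and let the constraint $S\subseteq\R^k$ satisfy one of the following conditions:
\begin{enumerate}
\item[(i)] $S'$ is not contained in a finite union of lines and circles;
\item[(ii)] $S$ is connected and is not contained in a line or a circle.
\end{enumerate}
Then, for every $m\ge3$, there is a distribution $P$, supported on at most $3m+1$ points, for which $(V_n(P;S))$ jumps from $m+1$ to $2m$.
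\end{theorem}

\begin{proof}
By Proposition~\ref{prop:star}, it suffices to find a star in $S'$ with $m$ leaves.

Assume (i). Choose inductively an infinite sequence in $S'$ with no three points on a line and no four on a circle. We claim that there are a linear map $\pi:\R^k\to\R^2$ and a power function $\zeta$ with two properties. No three points of the sequence have collinear images under $\pi$, and on no four of them does $\zeta$ agree with an affine function of $\pi$.

Each of these countably many requirements says that a determinant, which is a polynomial in the coefficients of $\pi$ and $\zeta$, is nonzero. It is therefore enough to satisfy each one separately. This is clear for three points. For four affinely independent points, $\zeta$ can take arbitrary values. For four coplanar points, take $\pi$ injective on their plane and recall that they are not on a circle. This proves the claim.

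We use two classical results, both proved in \cite{ES}. An infinite planar set with no three collinear points contains the vertices of convex polygons of every size. Also, if the four-element subsets of a sufficiently large finite set are colored with two colors, then some $m+1$ elements have all their four-element subsets of one color (Ramsey's theorem).

Choose many points of the sequence whose images are the vertices of a convex polygon, and number them along its boundary. The images of any four of them, taken in increasing order, have an affine dependence $\theta$ with signs $(-,+,-,+)$, unique up to a positive factor. Color the quadruple by the sign of the nonzero number $\sum\theta_i\zeta(y_i)$. We obtain points $y_0,\dots,y_m$, in order, whose quadruples all have one color. Reversing the order exchanges the colors, so we may assume that all the sums are positive.

For $1\le j<m$, subtract from $\zeta$ an affine function of $\pi$ to get a power function $f_j$ that vanishes at $y_0,y_j,y_{j+1}$. Any other index $l$ is second or fourth in the ordered quadruple formed by $0,j,j+1,l$. Hence $\theta_l>0$ and $\theta_lf_j(y_l)=\sum\theta_i\zeta(y_i)>0$, so that $f_j(y_l)>0$. Now add to $f_j$ a small affine function that vanishes at $y_0$ and at one of $y_j,y_{j+1}$, and is positive at the other. The resulting power functions show that $y_0$ is the center of a star with leaves $y_1,\dots,y_m$.

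Assume (ii). Then $S=S'$, and by the first part we may suppose that $S$ is covered by finitely many distinct lines and circles. Let $Z$ be the finite set of their intersection points. Removing $Z$ cuts their union into finitely many relatively open pieces. A point of $S$ in such a piece is joined to a point of $Z$ by an arc of that piece lying in $S$. Otherwise the piece would contain a nonempty subset that is both open and closed in $S$, and hence would contain $S$. Thus the connected set $S$ is a finite union of nondegenerate closed arcs, possibly straight or unbounded. These do not all lie on one curve. By connectedness, $S$ contains two arcs $A_1,A_2$ that have a common endpoint $e$ and lie on distinct curves $\Gamma_1,\Gamma_2$ of the family.

It remains to see that a point of one arc sees infinitely many points of the other. Fact~\ref{fact:see} gives this at once unless $\Gamma_1$ and $\Gamma_2$ are circles in one plane. If they are internally tangent, the arc on the smaller circle enters the open disc of the larger. If they are externally tangent or cross at $e$, the points of $A_2\setminus\{e\}$ near $e$ lie either in the open disc of $\Gamma_1$ or strictly beyond its tangent at $e$. A point strictly beyond that tangent is also strictly beyond the tangents at nearby points. So Fact~\ref{fact:see} applies in every case and gives stars with arbitrarily many leaves.
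\end{proof}

\subsection{Observations and Conclusions}
\begin{enumerate}
\item Whether a constraint gives convex errors for all distributions does not depend on the order $r$. By Theorem~\ref{thm:S}, the inequalities at $n=2$ and $n=5$ for all distributions imply all the others.
\item The property is not stable under small deformations. A circle admits no jump, while every noncircular ellipse admits jumps of every length. So does the boundary of any polygon, and so does $S=\R^k$ for $k\ge2$, which is the unconstrained case.
\item The constraint and the support play different roles. A circular constraint gives convex errors for every distribution. For $r=2$, however, the uniform distribution on a circle has nonconvex errors under some four-point constraint, as does every nondegenerate Gaussian distribution on $\R^k$ with $k\ge2$.
\end{enumerate}

\section{Future Directions}\label{sec:future}

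Proposition~\ref{prop:line} holds for every order, but we have proved its converse only for $r=2$, where differences of costs are affine. It is natural to ask whether Theorem~\ref{thm:P} is true for all $r\in(0,\infty)$.

Constrained quantization is defined in \cite{PR} for an arbitrary norm. The proof of Proposition~\ref{prop:circle} works whenever $S$ has a cyclic order in which every closed ball cuts out an arc. We do not know whether this condition is necessary for norms other than the Euclidean one.

Finally, the distributions in Theorem~\ref{thm:long} depend on $m$. For one smooth closed curve $S$ and one distribution with a smooth density, our results leave open whether \eqref{eq:convex} holds for all sufficiently large $n$.

\end{document}
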